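# A Short Proof of Bayesian Consistency for Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniano-Villalobos and Walker proved that, for an ergodic Markov process, the posterior almost surely abandons the transition densities whose two-step Hellinger distance from the truth, minimized over the initial state, exceeds $\epsilon$. The prior must have the Kullback–Leibler property, and the square roots of its masses must be summable over a cover of that set by supremum Hellinger balls of radius $\delta<\epsilon/\sqrt2$. We give a shorter proof, with the same radius and the same exponential bound. One algebraic identity bounds each likelihood ratio in a ball by a product of two factors, the first of which is common to the whole ball. No predictive densities, martingales, convexity arguments or tests are needed. As is implicit in the original proof, likelihood ratios at finite Kullback–Leibler divergence are taken to be positive.

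*AMS 2000 subject classifications:* Primary 62G20; secondary 62M05.

*Keywords:* Posterior consistency; transition density; Markov process; Hellinger distance; likelihood ratio.

## 1 Introduction

Let $\{X_n\}_{n\ge0}$ be a time homogeneous Markov process on $(\mathcal X,\mathcal G)$, with law $\mathbb P_0$ and transition density $f_0$ relative to a $\sigma$-finite measure $\nu$. The initial state is fixed or has a known distribution. We suppose that the process is ergodic, meaning that for some probability measure $\nu_0$,

$$
\frac1n\sum_{i=1}^n h(X_i)\to\int h\,\mathrm d\nu_0\quad\text{a.s., for every }h\in L^1(\nu_0).\tag{1}
$$

A prior $\Pi$ on a class $\mathcal F$ of transition densities leads to the posterior

$$
\Pi^n(A)=\frac{L_{nA}}{I_n},\qquad L_{nA}=\int_AR_n(f)\,\mathrm d\Pi(f),\qquad I_n=L_{n\mathcal F},
$$

where

$$
R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}.
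$$

Consistency asks that $\Pi^n(A)\to0$ a.s. for sets $A$ lying away from $f_0$. Since Schwartz [1965], the denominator has been handled by the Kullback–Leibler property of the prior. The real work concerns the numerator, for which there are two established methods.

The first uses tests and sieves, as in Barron et al. [1999] and Ghosal et al. [1999]. Tests against Hellinger balls come from the minimax theorem, as in Kleijn and Zhao [2013], or from the constructions of Birgé [1982, 2013], which include Markov chains. Xing [2008] converts such tests into bounds on fractional moments of the numerator.

The second method, due to Walker [2004], bounds $\mathbb E_0\sqrt{L_{nA}}$ for a small ball $A$ and sums over a countable cover. Ghosal and Tang [2006] carried it over to Markov processes. Antoniano-Villalobos and Walker [2015] reached stronger neighbourhoods by taking two transitions at a time, and their Theorem 3.1 is the subject of this paper.

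The shortest version of the second method known to us is that of Choi and Ramamoorthi [2008, Lemma 3.6 and Theorem 3.8], for independent data; see also Martin and Hong [2012]. Like the others, it works with mixtures over the ball. Convexity and the triangle inequality show that every such mixture is separated from $f_0$. An induction then applies this fact to the predictive densities of the posterior restricted to the ball, which change with each observation.

We replace both steps by the identity

$$
(t+w)\Big\{w+\frac{(a-w)^2}{t}\Big\}-a^2=\frac wt\,(a-w-t)^2,\qquad t>0.\tag{2}
$$

Here $a^2$ will be the likelihood ratio of a single $f$ over two transitions, while $t$ and $w\ge0$ will depend only on the ball containing $f$. The factor $t+w$ can therefore be taken outside the integral defining $L_{nA}$, and only two means remain to be computed. The common factor is a statistic of the kind used in Birgé's tests; Section 5 describes the connection.

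Section 2 recalls the neighbourhoods and derives the pointwise bound. Section 3 proves the theorem. Section 4 has two illustrations, and Section 5 compares the argument with earlier ones.

## 2 A pointwise bound away from $f_0$

Write $H^2(g_1,g_2)=1-\int\sqrt{g_1g_2}$ for the squared Hellinger distance between densities, and let

$$
H_s(f,g)=\sup_xH\big(f(\cdot|x),g(\cdot|x)\big)
$$

for transition densities $f$ and $g$. Following Antoniano-Villalobos and Walker [2015], put $\bar f(z,y|x)=f(z|y)f(y|x)$ and

$$
d_x^2(f,g)=1-\iint\sqrt{\bar f(z,y|x)\,\bar g(z,y|x)}\,\mathrm d\nu(z)\,\mathrm d\nu(y),\qquad d(f,g)=\inf_xd_x(f,g).
$$

The set to be ruled out is

$$
A_\epsilon=\{f\in\mathcal F:d(f,f_0)>\epsilon\}.
$$

It is empty for $\epsilon\ge1$, so we take $0<\epsilon<1$. As in their paper, an $H_s$-cover of $A_\epsilon$ of size $\delta$ is a countable family of balls

$$
A_j=\{f\in\mathcal F:H_s(f,f_j)<\delta\},\qquad f_j\in A_\epsilon,\quad j\ge1,
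$$

whose union contains $A_\epsilon$. Throughout, $0<\delta<\epsilon/\sqrt2$ and $\gamma=\epsilon-\sqrt2\,\delta$.

We write $\mathbb E_x$ for integration in $(z,y)$ against $\bar f_0(z,y|x)$. Ratios with denominator $\bar f_0$ are only evaluated where $\bar f_0>0$.

**Lemma 2.1.** *There are constants $p,q>0$ with $p+q=2(1-\gamma^2)$ for which the following holds. For each ball $A_j$ there are nonnegative functions $u$ and $v_f$ of $(z,y,x)$, with $u$ not depending on $f$, such that for all $f\in A_j$ and all $x$,*

$$
\bar f/\bar f_0\le u\,v_f,\qquad \mathbb E_xu\le p,\qquad \mathbb E_xv_f\le q.
$$

*Proof.* Let $t=\sqrt2\,\delta/\epsilon\in(0,1)$ and $s=1-t$, and define

$$
a=\sqrt{\bar f/\bar f_0},\qquad w=s\sqrt{\bar f_j/\bar f_0},\qquad u=t+w,\qquad v_f=w+\frac{(a-w)^2}{t}.
$$

Identity (2) gives $a^2\le uv_f$.

Since $f_j\in A_\epsilon$, we have $\mathbb E_xw\le s(1-\epsilon^2)$. Since $f\in A_j$, integrating first in $z$ and then in $y$ gives

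$$
\iint\sqrt{\bar f\bar f_j}\ge(1-\delta^2)^2\ge1-2\delta^2=1-t^2\epsilon^2,
$$

and so

$$
\mathbb E_x(a-w)^2\le\iint\Big(\sqrt{\bar f}-s\sqrt{\bar f_j}\Big)^2\le1+s^2-2s(1-t^2\epsilon^2)=t^2(1+2s\epsilon^2).
$$

We may thus take $p=1-s\epsilon^2$ and $q=p+2st\epsilon^2$. Their average is $1-s^2\epsilon^2=1-\gamma^2$. □

## 3 Posterior Consistency

### 3.1 Preliminaries and notation

Expectation under $\mathbb P_0$ is denoted by $\mathbb E_0$. As usual, $(f,x,y)\mapsto f(y|x)$ is jointly measurable and the subsets of $\mathcal F$ that we consider are measurable. The integrated Kullback–Leibler divergence is

$$
K(f,f_0)=\iint f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,\mathrm d\nu(y)\,\mathrm d\nu_0(x).
$$

The prior has the *Kullback–Leibler property* if $\Pi\{f:K(f,f_0)<c\}>0$ for every $c>0$.

Ergodicity enters only through the law of large numbers

$$
\frac1n\log R_n(f)\to-K(f,f_0)\quad\text{a.s., whenever }K(f,f_0)<\infty.\tag{3}
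$$

Antoniano-Villalobos and Walker [2015] invoke the same law for their Lemma 3.3. It presupposes that the logarithms are finite, a convention that we make explicit:

$$
R_n(f)>0\quad\text{a.s. for all }n,\text{ whenever }K(f,f_0)<\infty.\tag{4}
$$

This is automatic if the law of $X_0$ is absolutely continuous with respect to $\nu_0$, or if the densities in $\mathcal F$ are positive wherever $f_0$ is. Section 4.2 shows that the theorem is false if (4) is simply dropped. Remark 3.1 recalls why (1) and (4) imply (3).

### 3.2 The numerator

**Lemma 3.1.** *For every ball $A_j$ and every $n$,*

$$
\mathbb E_0\sqrt{L_{nA_j}}\le\sqrt{\Pi(A_j)}\,(1-\gamma^2)^{\lfloor n/2\rfloor}.
$$

*Proof.* Let $m=\lfloor n/2\rfloor$ and $f\in A_j$. Let $U$ and $V_f$ be the products of $u$ and of $v_f$ over the triples $(X_{2k},X_{2k-1},X_{2k-2})$, $k=1,\dots,m$. If $n$ is odd, include in $V_f$ the last ratio $f(X_n|X_{n-1})/f_0(X_n|X_{n-1})$, whose conditional mean is at most one. Lemma 2.1 and the Markov property give

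$$
R_n(f)\le UV_f,\qquad\mathbb E_0U\le p^m,\qquad\mathbb E_0V_f\le q^m.
$$

As $U$ is free of $f$, we have $L_{nA_j}\le U\int_{A_j}V_f\,\mathrm d\Pi(f)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E_0\sqrt{L_{nA_j}}\le\Big(\mathbb E_0U\int_{A_j}\mathbb E_0V_f\,\mathrm d\Pi(f)\Big)^{1/2}\le\sqrt{\Pi(A_j)}\,(pq)^{m/2}.
$$

Finally, $\sqrt{pq}\le(p+q)/2=1-\gamma^2$. □

### 3.3 The denominator

The argument here is the classical one of Schwartz [1965].

**Lemma 3.2.** *If (3) holds and $\Pi$ has the Kullback–Leibler property, then $e^{nc}I_n\to\infty$ a.s. for every $c>0$.*

*Proof.* The set $B=\{f:K(f,f_0)<c\}$ has positive prior mass. By (3), $e^{nc}R_n(f)\to\infty$ a.s. for each $f\in B$. By Fubini's theorem, almost surely this holds for $\Pi$-almost every $f\in B$. Fatou's lemma then gives $e^{nc}I_n\ge\int_Be^{nc}R_n(f)\,\mathrm d\Pi(f)\to\infty$. □

**Remark 3.1.** The law (3), quoted without proof in the original paper, follows from (1) and (4) by a standard argument. Taking expectations in (1), with $h=\mathbf 1_G$ and with $h=\int_Gf_0(y|\cdot)\,\mathrm d\nu(y)$, shows that $\nu_0$ is invariant. By (1), the process enters every set of positive $\nu_0$-measure. If such a set is absorbing, the process stays in it, and (1) gives it measure one. Hence the chain started from $\nu_0$ is ergodic.

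For that chain, $\log\{f_0(X_1|X_0)/f(X_1|X_0)\}$ has mean $K(f,f_0)<\infty$, and its negative part has mean at most one. Birkhoff's theorem therefore yields (3) from $\nu_0$-almost every initial state. Our process reaches such a state in finite time, and the earlier terms are finite by (4). The Markov property now gives (3).

### 3.4 The consistency theorem

**Theorem 3.1** (Antoniano-Villalobos and Walker [2015]). *Let the process be ergodic, with the convention (4). Suppose that $\Pi$ has the Kullback–Leibler property and that $A_\epsilon$ has an $H_s$-cover $\{A_j\}$ of size $\delta<\epsilon/\sqrt2$ with*

$$
S=\sum_j\sqrt{\Pi(A_j)}<\infty.
$$

*Then $\Pi^n(A_\epsilon)\to0$ a.s. Indeed, $e^{nb}\,\Pi^n(A_\epsilon)\to0$ a.s. for every $b<-\log(1-\gamma^2)$, where $\gamma=\epsilon-\sqrt2\,\delta$.*

*Proof.* Choose $b<b'<-\log(1-\gamma^2)$. Since $\sqrt{L_{nA_\epsilon}}\le\sum_j\sqrt{L_{nA_j}}$, Lemma 3.1 gives

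$$
\mathbb E_0\sum_n\sqrt{e^{nb'}L_{nA_\epsilon}}\le S\sum_ne^{nb'/2}(1-\gamma^2)^{\lfloor n/2\rfloor}<\infty.
$$

The series on the left thus converges a.s., so $e^{nb'}L_{nA_\epsilon}\to0$ a.s. By Lemma 3.2,

$$
e^{nb}\,\Pi^n(A_\epsilon)=\frac{e^{nb'}L_{nA_\epsilon}}{e^{n(b'-b)}I_n}\to0\quad\text{a.s.}\qquad\square
$$

## 4 Illustrations

Neither example is needed for the proof. The first shows how little the argument uses the two-step structure, and the second explains the convention (4).

### 4.1 Longer Blocks and Higher Order Models

Antoniano-Villalobos and Walker [2015] mention higher order dependence as a direction for further work. Let the process be Markov of order $r$, so that the conditioning state $x$ lies in $\mathcal X^r$, and fix a block length $\ell\ge1$. Let $\bar f(\cdot|x)$ be the density of the next $\ell$ observations, and define $d$, $H_s$ and $K$ accordingly.

Assume (3), the Kullback–Leibler property, and $S<\infty$ for an $H_s$-cover of $A_\epsilon$ of size $\delta<\epsilon/\sqrt\ell$. In Lemma 2.1, use $(1-\delta^2)^\ell\ge1-\ell\delta^2$ and $t=\sqrt\ell\,\delta/\epsilon$, so that $\gamma=\epsilon-\sqrt\ell\,\delta$. In Lemma 3.1, take $m=\lfloor n/\ell\rfloor$ and put the at most $\ell-1$ remaining ratios into $V_f$. The same proof gives

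$$
e^{nb}\,\Pi^n(A_\epsilon)\to0\quad\text{a.s., for every }b<-\frac2\ell\log(1-\gamma^2).
$$

For i.i.d. observations and $\ell=1$, this is the summability criterion of Walker [2004].

### 4.2 A Fixed Initial State

Let $\mathcal X=\{0,1,2\}$, $X_0=0$ and $f_0(\cdot|x)=(0,\frac12,\frac12)$ for every $x$. Let $g_1$ agree with $f_0$ except that $g_1(\cdot|0)=(1,0,0)$, and let $g_2(\cdot|x)=(\frac13,\frac13,\frac13)$ for every $x$. Take $\mathcal F=\{f_0,g_1,g_2\}$, with prior mass $\frac12$ on each of $g_1$ and $g_2$.

Then (1) holds with $\nu_0=(0,\frac12,\frac12)$. The Kullback–Leibler property holds because $K(g_1,f_0)=0$, and the cover condition holds because $\mathcal F$ is finite. However, $R_n(g_1)=0$ for all $n\ge1$, so the posterior is the point mass at $g_2$. Since $d^2(g_2,f_0)=\frac13$, we have $\Pi^n(A_{1/2})=1$ for all $n\ge1$. Any proof of Theorem 3.1 must therefore use some convention such as (4).

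## 5 Discussion

The original proof introduces the bivariate predictive density of the posterior restricted to a ball, and expresses $L_{n+2,A}/L_{nA}$ through it. It then compares $d_x$ with $H_s$, places the predictive density near the centre of the ball, and applies the triangle inequality. The placement requires a convexity argument, because a mixture of two-step densities need not be the two-step density of any transition density. All of these steps are replaced here by identity (2) and the two means in Lemma 2.1. No constant is lost: Lemma 3.1 has the same contraction factor $1-\gamma^2$ as the original argument.

The remaining ingredients are inherited. The two-step neighbourhoods are those of Antoniano-Villalobos and Walker [2015], the summation of square roots is due to Walker [2004], and the treatment of the denominator goes back to Schwartz [1965]. Up to a normalizing constant, $u^2$ is the likelihood ratio of a density on the Hellinger arc from $\bar f_0$ to $\bar f_j$. Densities on this arc underlie the robust tests of Birgé [1982, 2013], and the bounds $\mathbb E_xu\le p$ and $\mathbb E_x[\bar f/(\bar f_0u)]\le q$, which follow from Lemma 2.1, are moment estimates of his type. Our contribution is the pointwise form of the bound, its verification by (2), and its direct application to the numerator.

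Antoniano-Villalobos and Walker [2015] also study when $d$ defines strong neighbourhoods, and remark on replacing $H_s$-covers by $d$-covers in special cases. These matters lie outside their Theorem 3.1, and we neither use nor reprove them.
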